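# Fully Packed and Out of Order: The Exact Grid Width for Rearrangement-Free Storage under Bounded Departure Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully packed storage grid that is open on one side, most loads are blocked by other loads, and relocating them is costly. Geft, Bekris, and Yu showed that when all loads first arrive and then depart, in known orders, three columns always suffice to avoid relocations. This paper considers the more general setting in which two loads may depart out of order if they are at most $k$ positions apart in the planned sequence. For grids with at least two rows, the width needed to guarantee no relocations at full capacity was known to lie between $2k+3$ and $3k+3$. We prove that it is exactly $2k+3$, answering a question of Geft, Zhang, Yu, and Bekris. Given the arrival sequence, the arrangement is computed in linear time, and every retrieval needs at most one sideways step. We also bound how far ahead the arrivals must be known. With $r$ rows and $c\ge 2k+3$ columns, a lookahead of $(4k+5)r$ suffices. At full capacity, every deterministic algorithm needs a lookahead above $(1-\varepsilon)(k+1)r$ once $r\ge C_\varepsilon c^3$, where $C_\varepsilon$ depends only on $\varepsilon$.

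## I. Introduction

Cross-docks, automated garages, and small distribution centers often receive a set of uniform *loads*, hold them briefly, and release them in a different order. Removing the aisles from such a facility saves space, but a requested load may then be buried, so that other loads have to be relocated first. Careful placement can prevent this when the departure order is known. Since outbound vehicles run early or late, a placement should also tolerate small changes to that order.

The model is that of Geft, Bekris, and Yu [1], with formal definitions in Section III. The storage area is a grid with $r$ rows and $c$ columns, entered through its front row. Up to $rc$ loads are stored in an arrival order $A$ and later retrieved, always moving through empty cells. The main theorem of [1] states that for $r>1$ and a known departure order, relocations can always be avoided if and only if $c\ge3$. Moreover, it is enough to see the next $3r-1$ arrivals.

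Geft, Zhang, Yu, and Bekris [2] extended the model to *$k$-bounded perturbations*, in which loads planned at most $k$ positions apart may depart in either order. They proved that $3k+3$ columns suffice and that $2k+3$ are necessary, and asked whether $2k+3$ always suffice. This paper answers that question. It also addresses the question, raised in [1], of how far the lookahead can be reduced.

**Contributions.** Earlier constructions organize the grid into columns. Our main idea is to store most loads *along rows* and retrieve them *along columns*. Two blocks of $k$ columns can then share three central columns, which gives the width $2k+3$. The results are as follows.

- In the offline setting with $r>1$, a solution that avoids relocations under every $k$-bounded perturbation exists for all arrival sequences **if and only if $c\ge 2k+3$** (Theorem 2). Sufficiency is the new direction, and $k=0$ is the characterization of [1]. The guaranteed tolerance of a grid with $c\ge3$ columns rises from $\lfloor (c-3)/3\rfloor$ to the optimal $\lfloor (c-3)/2\rfloor$.
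- For $c\ge2k+3$, the solution for $n$ loads is found in $O(n)$ time. Each storage path has at most one turn, and each retrieval path has at most one sideways step (Theorem 1).
- In the online setting with $c\ge 2k+3$, a lookahead of $(4k+5)r$ suffices (Theorem 3). For fully packed grids with $r\ge C_\varepsilon c^3$, every deterministic algorithm needs a lookahead above $(1-\varepsilon)(k+1)r$ (Theorem 4). For $k=0$, fixed $c\ge 3$, and $r\to\infty$, the lookahead of [1] is therefore within a factor $3+o(1)$ of the best possible.

## II. Related work

Gue [4] studies how dense a grid layout can be when few loads may block any given load. Gue and Kim [5] study puzzle-based storage, where retrieval relies on a small number of empty cells. Prescribed retrieval orders have been examined mainly for stacks, where minimizing relocations is NP-hard [6]. Robust [7] and stochastic [8] variants account for uncertain orders.

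The closest works are [1] and [2], and we use several of their ideas. Both reduce the problem to conditions on adjacent loads, restated here as Observation 1. The three-column algorithm of [1] places a column ordered by departure next to a column ordered by reversed arrival, so that each gives access to the other. Our central columns use the same pairing. Our online algorithm handles arrivals in consecutive batches, as in [1].

The bound $3k+3$ in [2] splits the loads by planned departure position modulo $k+1$ and gives each class its own three columns. That work also proves the lower bound $2k+3$. In addition, it presents a heuristic that fills pairs of columns and performs well near that bound in experiments, but may report failure. Zhang et al. [3] take relocation-free arrangements as input and plan their execution by several robots. To our knowledge, neither an upper bound below $3k+3$ nor a lookahead lower bound growing with $r$ was previously known.

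## III. Problem Definition, Notation, Terminology

The storage area $W$ is an $r\times c$ grid. Its rows are numbered $1,\dots,r$ from the bottom, and row 1 is the *front* row. There are $n\le rc$ loads, labeled $1,\dots,n$ in their planned departure order. An *arrangement* assigns the loads to distinct cells. Two loads are *neighbors* if their cells share a side.

A *storage* action moves an arriving load from a front-row cell to its assigned cell along a path of empty cells, using horizontal and vertical steps. A *retrieval* action moves a stored load through empty cells to the front row and out of $W$. Any other movement of a stored load is a *relocation*. All loads are stored, in the order of the *arrival sequence* $A$, before any is retrieved.

Fix an integer $k\ge0$. We use two transitive relations on loads:

$$y\ll z \iff z-y>k, \qquad\qquad y\rhd z \iff y \text{ arrives after } z .$$

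In particular, $y\ll z$ holds whenever $y<z$ and at least $k$ labels lie strictly between them. The relations $<$, $\ll$, and $\rhd$ extend to sets elementwise. For example, $S<T$ means that every load of $S$ is smaller than every load of $T$. For a nonempty set $S$, let $\operatorname{last}(S)$ be its last load to arrive.

A *$k$-bounded perturbation* [2] is an ordering of the loads in which $y$ precedes $z$ whenever $y\ll z$. The actual departure order is such a perturbation, and it is unknown during storage. An arrangement is **$k$-valid** if it can be built in the order $A$ without relocations and can be emptied in the order of every $k$-bounded perturbation without relocations.

**Problem.** Given $W$, $k$, and $A$, find a $k$-valid arrangement.

This is the *offline* problem.

**Online variant.** With *lookahead* $\ell$, the algorithm knows $W$, $n$, and $k$. It sees only the labels and order of the next $\ell$ arrivals, including the load it must now store.

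## IV. The offline setting

This section determines the widths for which a $k$-valid arrangement always exists. We begin with two known facts and include their short proofs.

**Observation 1** ([1, Observations 2 and 3], [2, Proposition 1]). *Let $n=rc$. An arrangement is $k$-valid if and only if every load $z$ outside the front row has*

- **(A)** *a neighbor $y$ with $y\rhd z$, and*
- **(D)** *a neighbor $y'$ with $y'\ll z$.*

*Proof.* Suppose the conditions hold. Starting at $z$ and repeatedly applying (A) gives a path to the front row through loads that arrive after $z$. Its reverse is a storage path for $z$. Repeatedly applying (D) gives a path through loads $y'\ll z$, all of which depart before $z$ in every $k$-bounded perturbation.

Conversely, let the arrangement be $k$-valid and let $z$ lie outside the front row. Some adjacent cell is empty when $z$ is stored. Since $n=rc$, that cell is filled later, which gives (A). Next, move $z$ ahead of the $\min(k,z-1)$ loads that immediately precede it in $(1,\dots,n)$. The result is a $k$-bounded perturbation in which only loads $y'\ll z$ depart before $z$. One of them must be a neighbor of $z$, which gives (D). ∎

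**Observation 2** ([2, Theorem 3]). *If $r>1$, $c\le 2k+2$, and $n=rc$, then some arrival sequence admits no $k$-valid arrangement.*

*Proof.* Let $A$ end with $1,2,\dots,c+1$, in this order, and suppose a $k$-valid arrangement exists. These loads do not all fit in the front row. Let $z$ be the largest of them outside it.

By (A), $z$ has a neighbor $y$ with $z<y\le c+1$. By the choice of $z$, the load $y$ is in the front row. By (D), $z$ has a neighbor $y'\le z-k-1\le k+1$. No load is more than $k$ smaller than $y'$, so $y'$ is also in the front row. Thus $z$ has two distinct front-row neighbors, which is impossible for a load outside that row. ∎

Now let $c\ge2k+3$ and, for the moment, $n=rc$. Set

$$a=\lfloor (c-3)/2\rfloor,\qquad b=\lceil (c-3)/2\rceil ,$$

so that $a,b\ge k$ and $a+b+3=c$. From left to right, row $i$ will have the form

$$\underbrace{L_i}_{a\text{ loads}}\qquad q_i\qquad x_i\qquad p_i\qquad \underbrace{R_i}_{b\text{ loads}} .$$

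We call the sets $L_i$ and $R_i$ *wings*. Each wing is sorted by arrival, with later arrivals closer to the center, so that it can be filled from the center. The wings will satisfy $L_1<R_1<L_2<R_2<\cdots$. Two consecutive wings on one side are then separated in label by a whole wing on the other side. This gives (D) for the wing loads regardless of their order within each wing.

The remaining task is to choose the central loads. The delicate situation is a row whose smallest available load is also the last to arrive. The algorithm prepares for it one row in advance. It either chooses a $q_i$ that provides both (A) and (D) to any load above it, or reserves two loads so that the situation cannot occur in the next row.

**Algorithm 1.** Assign the rows in the order $i=1,\dots,r$. Let $U_i$ be the set of loads not assigned to rows $1,\dots,i-1$, so that $|U_i|=(r-i+1)c$ and $U_{r+1}=\emptyset$.

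*Case 1:* $\operatorname{last}(U_i)\le \min U_i+k$. Make the following selections in order, each among the loads of $U_i$ not yet selected:

1. $q_i$ is the last to arrive;
2. $x_i$ is the smallest;
3. $L_i$ consists of the $a$ smallest;
4. $p_i$ is the last to arrive;
5. $R_i$ consists of the $b$ smallest.

If Case 1 does not apply, then $\min U_i\ll\operatorname{last}(U_i)$. Set

$$x_i=\min U_i,\qquad p_i=\operatorname{last}(U_i).$$

Split $U_i\setminus\{x_i,p_i\}$ by label into its $a+1$ smallest loads $F$, the next $b$ loads $G$, and the remaining $(r-i)c$ loads $T$. There are two further cases.

*Case 2:* $T=\emptyset$ or $\operatorname{last}(F)\rhd\operatorname{last}(T)$. Set $q_i=\operatorname{last}(F)$, $L_i=F\setminus\{q_i\}$, and $R_i=G$.

*Case 3:* $T\neq\emptyset$ and $\operatorname{last}(T)\rhd\operatorname{last}(F)$. *Reserve* the loads $x'=\max F$ and $p'=\operatorname{last}(T)$, meaning that they are not used in row $i$. Make the following selections in order, each among the loads of $(F\cup G\cup T)\setminus\{x',p'\}$ not yet selected:

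1. $q_i$ is the last to arrive;
2. $L_i$ consists of the $a$ smallest;
3. $R_i$ consists of the $b$ smallest.

Enough loads are available in Case 3 because $|T|\ge c\ge3$. Figure 1 shows a run that uses all three cases.

| | $L_i$ | $q_i$ | $x_i$ | $p_i$ | $R_i$ | Rule |
|---|:-:|:-:|:-:|:-:|:-:|---|
| Row 3 | 13 | 10 | 12 | 14 | 15 | Case 1 |
| Row 2 | 6 | 7 | 3 | 11 | 9 | Case 2 |
| Row 1 (front) | 2 | 5 | 1 | 8 | 4 | Case 3, reserving 3 and 11 |

**Fig. 1:** Algorithm 1 on a $3\times5$ grid with $k=1$ and $A=(4,13,6,12,2,3,9,15,1,14,10,7,5,11,8)$. The guarantee of [2] requires six columns for $k=1$.

The first lemma records what the choice of a single row ensures.

**Lemma 1.** *For every row $i$:*

*(a) $L_i<R_i$, $\;x_i\ll p_i$, and $x_i\ll U_{i+1}$;*

*(b) $q_i\rhd L_i$, $\;p_i\rhd R_i\cup U_{i+1}$, and at least one of $q_i,p_i$ arrives after $x_i$.*

*Proof.* In every case, $L_i<R_i$ is immediate from the selections.

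In Case 1, every load of $\{p_i\}\cup U_{i+1}$ is larger than $x_i$, and the $a\ge k$ loads of $L_i$ lie strictly between it and $x_i$. This gives (a). The load $q_i$ arrives after all other loads of $U_i$, including $x_i$. Also, $p_i$ is the last to arrive in $\{p_i\}\cup R_i\cup U_{i+1}$. This gives (b).

In Cases 2 and 3, $x_i\ll p_i$ holds because Case 1 does not apply. Since $p_i=\operatorname{last}(U_i)$, it arrives after $x_i$, $R_i$, and $U_{i+1}$. The load $q_i$ is the last to arrive in a set containing $L_i$, so $q_i\rhd L_i$. It remains to show $x_i\ll U_{i+1}$. We claim that in both cases

$$U_{i+1}\subseteq\{\max F\}\cup T. \tag{1}$$

In Case 2, $U_{i+1}=T$. In Case 3, the $a+b$ loads of $(F\cup G)\setminus\{x'\}$ are the smallest loads available for selection. Each is either selected as $q_i$ or is among the $a+b$ smallest loads left afterwards, which form $L_i\cup R_i$. This proves (1).

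The $a\ge k$ loads of $F\setminus\{\max F\}$ lie strictly between $x_i$ and $\max F$. Hence $x_i\ll\max F$, and (1) gives $x_i\ll U_{i+1}$. ∎

The second lemma connects consecutive rows.

**Lemma 2.** *For every $i<r$:*

*(a) $L_i\cup R_i<L_{i+1}\cup R_{i+1}$;*

*(b) $q_i\rhd q_{i+1}$;*

*(c) $q_i\ll q_{i+1}$ or $x_{i+1}\ll q_{i+1}$.*

*Proof.* We distinguish the case used for row $i$.

*Case 1:* All loads of $U_{i+1}$ were available, and were passed over, when $q_i$, $L_i$, and $R_i$ were selected. Hence $L_i\cup R_i<U_{i+1}$ and $q_i\rhd U_{i+1}$, which gives (a) and (b).

Since $q_i\le\min U_i+k$, at most $k\le a$ loads of $U_i$ are smaller than $q_i$. All of them belong to $\{x_i\}\cup L_i$, so $q_i<R_i\cup U_{i+1}$. Thus $q_i<q_{i+1}$, and the $b\ge k$ loads of $R_i$ lie strictly between them. This gives (c).

*Case 2:* Here $U_{i+1}=T$, and $F\cup G<T$ gives (a). The case condition says that $q_i\rhd T$, which gives (b). The $b\ge k$ loads of $G$ lie between $F$ and $T$, so $q_i\ll T$, which gives (c).

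*Case 3:* The set $U_{i+1}$ contains $x'$ and $p'$, and by (1) it is contained in $\{x'\}\cup T$. The loads of $G$ lie between $x'$ and $T$, so $x'\ll T$. The case condition gives $p'\rhd x'$. Consequently,

$$\min U_{i+1}=x'\ll p'=\operatorname{last}(U_{i+1}).$$

Case 1 therefore does not apply to row $i+1$, and the algorithm sets $x_{i+1}=x'$ and $p_{i+1}=p'$.

The other loads of row $i+1$ belong to $U_{i+1}\setminus\{x',p'\}$. They were available, and were passed over, when $q_i$, $L_i$, and $R_i$ were selected. This gives (a) and (b). Finally, $q_{i+1}\in T$, so $x_{i+1}=x'\ll q_{i+1}$, which gives (c). ∎

**Theorem 1.** *Let $k\ge0$, $r\ge1$, and $c\ge2k+3$. For every arrival sequence of $n\le rc$ loads, a $k$-valid arrangement exists and can be found in $O(n)$ time. Each load can be stored by moving up one column and then at most $\max\{1,\lceil(c-3)/2\rceil\}$ cells sideways. Under every $k$-bounded perturbation, each load can be retrieved using downward steps and at most one sideways step.*

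*Proof.* First let $n=rc$ and run Algorithm 1. We verify Observation 1 for each row $i\ge2$.

*Wing loads.* By Lemma 1(b) and the order within each wing, the neighbor of a wing load toward the center arrives later. This gives (A).

By Lemmas 1(a) and 2(a), we have $L_{i-1}<L_i$, with the $b\ge k$ loads of $R_{i-1}$ between them. Hence $L_{i-1}\ll L_i$. Likewise $R_{i-1}<R_i$, with the $a\ge k$ loads of $L_i$ between them, so $R_{i-1}\ll R_i$. Thus the load below a wing load provides (D).

*Central loads.* The required neighbors are as follows.

| Load | Neighbor for (A) | Neighbor for (D) |
|:-:|---|---|
| $q_i$ | $q_{i-1}$, by Lemma 2(b) | $q_{i-1}$ or $x_i$, by Lemma 2(c) |
| $x_i$ | $q_i$ or $p_i$, by Lemma 1(b) | $x_{i-1}$, by Lemma 1(a) |
| $p_i$ | $p_{i-1}$, by Lemma 1(b) | $x_i$, by Lemma 1(a) |

The arrangement is therefore $k$-valid.

*Access paths.* Front-row loads are accessed directly. From any other load, the (A)-neighbors above lead along its row to the $q$-column or the $p$-column, in at most $\max\{1,b\}$ steps, and then straight down. The reverse of this path is the claimed storage path. The (D)-neighbors lead downward, except for a possible single step into the $x$-column, after which they lead straight down.

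*Running time.* Keep the unassigned loads in two doubly linked lists, one ordered by label and one by arrival. Each row requires inspecting and deleting $O(c)$ entries. In particular, $\operatorname{last}(T)$ is found by scanning from the late end of the arrival list and skipping at most $c$ loads. One final pass over $A$ orders all the wings. The total time is $O(rc)=O(n)$.

*Fewer loads.* If $n\le c$, use only the front row. Otherwise, add fewer than $c$ dummy loads, labeled $n+1,n+2,\dots$ and arriving last, so that the loads fill exactly $\lceil n/c\rceil$ rows. Solve this instance and delete the dummies. The storage paths of the real loads remain clear. So do their retrieval paths, since the path of $z$ passes only through cells of loads $y\ll z$. ∎

Theorem 1 and Observation 2 together give the characterization.

**Theorem 2.** *Let $k\ge0$ and $r>1$. An $r\times c$ storage area admits a $k$-valid arrangement for every arrival sequence of at most $rc$ loads if and only if $c\ge2k+3$.*

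## V. Online setting with lookahead

Algorithm 1 reads the arrival sequence from its end. In a wide grid it can still be used online, by applying it to one batch of arrivals at a time.

**Theorem 3.** *Let $c\ge2k+3$, $m=\lfloor c/(2k+3)\rfloor$, and $w=\lceil c/m\rceil$. With a lookahead of $wr\le(4k+5)r$, any $n\le rc$ loads can be stored in a $k$-valid arrangement in $O(n\log(wr))$ time. Each storage path has at most $2k+1$ sideways steps, and each retrieval path has at most one.*

*Proof.* Divide the grid into $m$ strips of consecutive columns, each of width $\lfloor c/m\rfloor$ or $w$. Every strip has width at least $2k+3$. Since $c\le m(2k+3)+2k+2$, we have $w\le4k+5$.

Fill the strips one after another. For a strip of width $w'$, take the next $w'r$ arrivals, or all remaining arrivals if there are fewer. They are all visible. Replace their labels by their ranks within the batch and apply Theorem 1 to the strip.

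Loads whose ranks differ by more than $k$ also have labels that differ by more than $k$. All access paths stay inside their strip, so the combined arrangement is $k$-valid. The path bounds follow from Theorem 1 and $\lceil(w-3)/2\rceil\le2k+1$. Sorting the batches dominates the running time. ∎

If $2k+3$ divides $c$, this lookahead is $(2k+3)r$. For $k=0$, the bound $3r-1$ of [1] remains the better one.

We now show that deep grids require a lookahead of order $(k+1)r$. A load in the back row needs a path to the front along which the label drops by more than $k$ at each step. The adversary spreads the visible loads over the whole range of labels, so that they cannot form such a path by themselves. When the algorithm relies on a few unseen loads to continue a path, the adversary moves those loads to the end of the sequence. By then they can only be stored near the front.

**Theorem 4.** *Let $0<\varepsilon<1$, $k\ge0$, $c\ge2k+3$, $r\ge2\lceil4/\varepsilon\rceil^4c^3$, and $n=rc$. No deterministic algorithm with lookahead $\ell\le(1-\varepsilon)(k+1)r$ stores every arrival sequence in a $k$-valid arrangement without relocations.*

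*Proof.* Suppose such an algorithm exists. Set

$$K=k+1,\qquad N=\lceil4/\varepsilon\rceil,\qquad Q=N-2,\qquad M=\left\lceil\frac{(Q+1)c}{K}\right\rceil,\qquad H=KM^3 .$$

Then $Q\ge3$, and since $K\le c$,

$$(Q+1)c\le KM\le Nc. \tag{2}$$

Each of $M$, $H$, and $QK$ is thus at most $N^3c^3$. By the assumption on $r$,

$$\max\{M,\,H,\,QK\}\le \frac{r}{2N}. \tag{3}$$

Define the *block* $\beta(z)$ and the *class* $\gamma(z)$ of a load $z$ as the integers satisfying

$$\left\lfloor\frac{z-1}{K}\right\rfloor=M\beta(z)+\gamma(z),\qquad 0\le\gamma(z)<M .$$

A block contains at most $KM$ loads. By (2), a class contains at least $K\lfloor n/(KM)\rfloor\ge Kr/N-K$ loads. Moreover,

$$y\ll z\quad\Longrightarrow\quad \beta(y)<\beta(z),\ \text{ or }\ \beta(y)=\beta(z)\text{ and }\gamma(y)<\gamma(z). \tag{4}$$

Once $z$ is stored, in row $\operatorname{row}(z)$, define its *score* as

$$\varphi(z)=\operatorname{row}(z)-\gamma(z)-Q\,\beta(z).$$

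*The arrival sequence.* The adversary plays rounds $t=0,\dots,M-1$ and marks some loads as *deferred* along the way. Round $t$ presents the undeferred loads of class $t$ in increasing order. After the last round, the deferred loads arrive in increasing order.

When a nonempty round $t$ has been stored, let $z_t$ be its load of highest score, breaking ties in favor of the smallest label. The adversary then defers every load $y$ with

$$\gamma(y)\ge t+Q\qquad\text{and}\qquad 0<\beta(z_t)-\beta(y)<M. \tag{5}$$

Each round defers at most $M\cdot KM$ loads, so at most $H$ loads are deferred in total.

*Consistency with the lookahead.* Deferrals made after round $t$ or a later round affect only classes $t+Q$ and higher. If $t+Q\ge M$, the entire sequence is therefore fixed when round $t$ begins. Otherwise, rounds $t,\dots,t+Q-1$ are fixed at that time. By (3), rounds $t+1,\dots,t+Q-1$ contain at least

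$$(Q-1)\left(\frac{Kr}{N}-K\right)-H\;\ge\;\frac{(N-3)Kr}{N}-\frac rN\;\ge\;\left(1-\frac4N\right)Kr\;\ge\;\ell$$

loads. Thus the adversary never changes anything that the algorithm has seen, and the process defines a single arrival sequence. By assumption, the algorithm stores it in a $k$-valid arrangement without relocations.

*Deferred loads lie near the front.* The grid ends up full, so at most $H$ cells are empty when a deferred load arrives. A storage path to row $h$ consists of at least $h$ empty cells. Hence every deferred load lies in one of the first $H$ rows.

*No undeferred load has a high score.* Let $z^*$ be the undeferred load of highest score, again breaking ties in favor of the smallest label. Then $z^*=z_t$ for $t=\gamma(z^*)$. We claim that $\operatorname{row}(z^*)\le H+1$.

Suppose not. By (D), $z^*$ has a neighbor $y\ll z^*$. Since $\operatorname{row}(y)\ge\operatorname{row}(z^*)-1>H$, the load $y$ is undeferred. Put $\delta=\beta(z^*)-\beta(y)$, which is nonnegative by (4). Then

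$$\varphi(y)-\varphi(z^*)\ge-1+\bigl(t-\gamma(y)\bigr)+Q\delta .$$

The right-hand side is nonnegative in each of the three possible cases:

- If $\delta=0$, then $t-\gamma(y)\ge1$ by (4).
- If $0<\delta<M$, then $t-\gamma(y)\ge1-Q$, since otherwise (5) would have deferred $y$. Also $Q\delta\ge Q$.
- If $\delta\ge M$, then $t-\gamma(y)\ge1-M$ and $Q\delta\ge M$.

Thus $\varphi(y)\ge\varphi(z^*)$ and $y<z^*$, contradicting the choice of $z^*$. This proves the claim. Since $\varphi(z^*)\le\operatorname{row}(z^*)$, every undeferred load has score at most $H+1$.

*The back row.* Let $z$ be a load in row $r$. It is undeferred because $r>H$. By (2), $\beta(z)<n/(KM)\le r/(Q+1)$. Using (3),

$$\varphi(z)>r-(M-1)-\frac{Qr}{Q+1}=\frac{r}{N-1}-M+1>\frac{r}{2N}+1\ge H+1 .$$

This contradicts the bound on the scores of undeferred loads. ∎

Taking $\varepsilon=1/2$ and applying Theorem 3 determines the lookahead of deep grids up to an absolute constant factor.

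**Corollary 1.** *Let $k\ge0$, $c\ge2k+3$, and $r\ge2^{13}c^3$. The least lookahead with which a deterministic algorithm can always fill the grid in a $k$-valid arrangement without relocations lies between $(k+1)r/2$ and $(4k+5)r$.*

## VI. Discussion and conclusion

This paper determines the exact width needed for relocation-free storage at full capacity under bounded departure uncertainty. For any number of rows greater than one, three columns are needed when the departure order is known, and each unit of $k$ adds exactly two. Retrieval paths remain within one step of the shortest possible, while storage paths may run further sideways than those of [1]. The arrangements can also serve as input to the multi-robot planner of [3].

Several questions remain open. Theorems 3 and 4 leave a constant-factor gap in the lookahead, and Theorem 4 covers only grids that are much deeper than they are wide. Square grids may need far less lookahead. Theorem 2 concerns the worst arrival sequence, so it does not settle the complexity of deciding whether a particular instance with $c\le2k+2$ has a $k$-valid arrangement, which is asked in [2]. It would also be useful to know the exact width when the arrival and departure orders are both perturbed.

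## References

[1] T. Geft, K. Bekris, and J. Yu, "Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval," arXiv:2505.22497, 2025. Also in *Proc. ICAPS*, vol. 36, 2026. Statements and numbering are cited from the arXiv version.

[2] T. Geft, W. Zhang, J. Yu, and K. Bekris, "Robust out-of-order retrieval for grid-based storage at maximum capacity," in *Proc. AAAI*, vol. 40, 2026. arXiv:2601.19144.

[3] W. Zhang, T. Geft, J. Yu, and K. Bekris, "Complete, scalable, and robust prioritized planning for multi-robot ordered storage and retrieval at maximum capacity," arXiv:2608.07734, 2026.

[4] K. R. Gue, "Very high density storage systems," *IIE Transactions*, vol. 38, no. 1, 2006.

[5] K. R. Gue and B. S. Kim, "Puzzle-based storage systems," *Naval Research Logistics*, vol. 54, no. 5, 2007.

[6] M. Caserta, S. Schwarze, and S. Voß, "A mathematical formulation and complexity considerations for the blocks relocation problem," *European Journal of Operational Research*, vol. 219, no. 1, pp. 96–104, 2012.

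[7] S. Boge, M. Goerigk, and S. Knust, "Robust optimization for premarshalling with uncertain priority classes," *European Journal of Operational Research*, vol. 287, no. 1, pp. 191–210, 2020.

[8] V. Galle, V. H. Manshadi, S. Borjian Boroujeni, C. Barnhart, and P. Jaillet, "The stochastic container relocation problem," *Transportation Science*, vol. 52, no. 5, pp. 1035–1058, 2018.
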